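# Hazardous Inspection and Replacement with a Fixed Number of Hidden States: A Fully Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device deteriorates irreversibly through a fixed number of hidden states. It may be subjected to any finite set of tests, which may be noisy and may damage it. Suppose that every state is left with positive probability under every action. We show that a randomized policy attaining a fraction $1-\varepsilon$ of the maximal expected life can be computed in time polynomial in $1/\varepsilon$ and the binary length of the data. The method also handles budget constraints and the average-cost replacement problem, up to a relative error $\varepsilon$ and an exponentially small additive error. If two state-action pairs are exempted from the assumption, the minimal average cost cannot be approximated by any algorithm, even for a certain fixed number of states.

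## 1. Introduction

This paper concerns the computation of inspection policies when inspection can harm the device inspected. The device moves unseen through a sequence of worsening conditions. In each period one chooses among several tests, treatments and operating modes. Each choice may give an imperfect reading of the condition, and each may make the condition worse. The problem is to decide which tests should be used, and when.

Butler [3] introduced a model of this kind, motivated by X-ray screening and by the inspection of nuclear reactors. He found the form of the optimal policy for one impaired condition and one error-free test. Ross [19] and Rosenfield [18] obtained structural results for inspection and replacement when inspection is perfect and harmless. With several conditions and fallible tests, one is left with a partially observed Markov decision process.

Such a process can be approximated on a grid of posterior distributions [13]. However, the standard error bounds require a number of grid points which grows like a power of the horizon $H$. Here $H$ is of the order of the reciprocal of the smallest deterioration probability, so it is exponential in the length of the data. Small hazards and weak tests are therefore the difficult case.

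Several authors have identified classes of partially observed problems which can be approximated. Golowich, Moitra and Rohatgi [9] obtain quasipolynomial time when the signals are sufficiently informative. Fijalkow et al. [8] treat models in which the present state, action and signal determine the next state. This excludes an unseen onset of damage. Chatterjee et al. [4] assume a Doeblin condition. Daviaud et al. [6] prove approximability for a class containing the irreversible models without signals. To our knowledge, no running time polynomial in $\log H$ was known for irreversible models with arbitrary tests.

We obtain such a running time for every fixed number of hidden states. The assumptions are that deterioration is irreversible and that the device *wears*, meaning that each state is left with positive probability under each action. Nothing is assumed about the accuracy of the tests, and there are no monotonicity or total positivity conditions.

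- Theorem 1 approximates the whole set of attainable state-action frequencies, with a relative error and an exponentially small additive error.
- Theorem 2 gives a fully polynomial approximation scheme for Butler's criterion, the expected life. Budgets, such as a limit on expected dose, may be imposed and are met approximately.
- Theorem 3 gives a scheme for the replacement problem, with the same two kinds of error as Theorem 1. Wear is assumed for average cost but is not needed for discounted cost.
- Theorem 4 shows that wear cannot be dropped for average cost. Without it, approximation is undecidable. This was known for unrestricted processes [5], [14]. We prove it for irreversible deterioration with replacement by a new device.

The method is to relax the problem to a linear program and then convert a solution into a policy. Relaxation by basis functions is due to Schweitzer and Seidmann [20]; see also [7]. Our smoothing is related to Krylov's shaking of coefficients [12], and the basis is related to local moment matching [11].

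The new step is the conversion. Imagine that the inspector is given, at the outset, one very weak reading of the true state. This blurs the posterior distribution, so that a few smooth statistics describe a policy with exponential accuracy. The same reading can be reused for as long as the true state stays unchanged. An irreversible device changes state only a few times, and so the loss does not grow with the horizon.

## 2. The Model

In period $t=0,1,\dots$ the device has a true state $X_t\in\{1,\dots,n\}$, where $n\ge2$, and an observed state $Z_t$ in a finite set $S$. The observed state may contain the latest test result and any other visible information. Initially $Z_0=s^0$ and $X_0$ has distribution $b^0$.

In observed state $s$ an action is chosen from a finite nonempty set $A(s)$. We take these sets to be disjoint, write $A$ for their union, and let $\sigma(a)$ be the observed state in which $a$ is available. Put

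$$Q_{ij}(a,s)=\Pr\{X_{t+1}=j,\ Z_{t+1}=s\mid X_t=i,\ a_t=a\}.$$

With the remaining probability $1-\sum_{j,s}Q_{ij}(a,s)$ the life of the device ends, and this is observed. A policy selects actions using past actions, past and present observed states, and private randomization.

We use two conditions.

**I (irreversibility).** $Q_{ij}(a,s)=0$ whenever $j<i$.

**W (wear).** $\sum_sQ_{ii}(a,s)<1$ for all $i$ and $a$.

Under W, let $p=\min_{i,a}\bigl(1-\sum_sQ_{ii}(a,s)\bigr)$ and $H=n/p$. Three observations will be useful.

1. Under I and W, the true state changes at most $n-1$ times and the expected remaining life is at most $H$. This holds from any starting condition and however the actions are chosen, since each state is occupied for at most $1/p$ periods on average.
2. A competing risk or discount factor $\delta<1$ is represented by multiplying $Q$ by $\delta$. Condition W then holds automatically.
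3. Butler's model has $n=3$ and satisfies I and W, with or without a competing risk.

For a policy $\pi$ define the frequency vector

$$v^\pi(i,a)=\sum_{t\ge0}\Pr{}_\pi\{X_t=i,\ a_t=a\},$$

and write $r\cdot v=\sum_{i,a}r(i,a)v(i,a)$. The expected life is $\mathbf 1\cdot v^\pi\ge1$.

In the *replacement problem*, each life is followed at once by a new one, starting independently from $(b^0,s^0)$. A preventive replacement is an action with $Q(a,s)=0$ for every $s$. Each period has a cost $c(i,a)\in[0,1]$, which includes the expected cost of any failure. One minimizes either

$$\limsup_{T\to\infty}\frac1T\,E\sum_{t<T}c(X_t,a_t)\qquad\text{or}\qquad(1-\delta)\,E\sum_{t\ge0}\delta^tc(X_t,a_t).$$

**Proposition 1.**

i) Assume I and W. Using $\pi$ afresh in every life gives average cost $c\cdot v^\pi/\mathbf 1\cdot v^\pi$. The minimal average cost is the infimum $\alpha^*$ of these ratios.

ii) The same statements hold for discounted cost, without W, if $v^\pi$ is computed from $\delta Q$.

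**Proof.** (i) The first statement is the renewal reward theorem. Under any policy, the sum of $c-\alpha^*$ over one life has nonnegative expectation given the earlier lives. Add this over the lives begun before time $T$. The last of them extends past $T$ by at most $H$ periods on average. Hence the expected cost of the first $T$ periods is at least $\alpha^*T-H$.

(ii) The discounted sum of $c-\alpha^*$ over each life has nonnegative conditional expectation. If $\pi$ is repeated and $\alpha^*$ is replaced by its ratio, this expectation is zero. Add over all lives. □

All data will be rational. Throughout, $n$ is fixed, and *polynomial time* means time polynomial in $1/\varepsilon$ and in the binary length of the input. The input includes $\delta$, when present, and an additive tolerance $\tau$. Thus the dependence on $1/p$, $1/(1-\delta)$ and $1/\tau$ is only through the lengths of these numbers.

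## 3. Preliminary Analysis

Assume I and W, and let $\varepsilon,\tau\in(0,1)$. Set

$$\kappa=\frac{\varepsilon}{2n},\qquad\eta=\frac{\tau}{56nH^2},\qquad m=\lceil9\kappa^{-2}\rceil\,\lceil\log_2(2/\eta)\rceil .$$

Then $(1+\kappa)^n\le1+\varepsilon\le2$.

Let $B$ be the set of probability row vectors whose $n$ coordinates are all at least $\eta$. Write $|u|$ for the sum of the coordinates of a nonnegative vector $u$. For $b\in B$ define

$$P(b,a,s)=|bQ(a,s)|,\qquad T(b,a,s)=(1-n\eta)\frac{bQ(a,s)}{P(b,a,s)}+\eta\mathbf 1\in B.$$

Pairs $(a,s)$ with $Q(a,s)=0$ are omitted throughout. For all other pairs, $P$ is positive on $B$.

Put $\bar b=(1-n\eta)b^0+\eta\mathbf 1$. For a function $g(i,a)$ write $g(b,a)=\sum_ib_ig(i,a)$. For a function $f$ on $S\times B$ let

$$Df(b,a)=f(\sigma(a),b)-\sum_sP(b,a,s)\,f\bigl(s,T(b,a,s)\bigr).$$

We first show that every policy gives a solution of a system of balance equations.

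**Proposition 2.** For every policy $\pi$ there is a measure $\mu$ on $B\times A$, of mass at most $2H$, such that

i) $\int Df\,d\mu=f(s^0,\bar b)$ for every bounded $f$;

ii) $\bigl|\int g\,d\mu-g\cdot v^\pi\bigr|\le3n\eta H^2$ whenever all $|g(i,a)|\le1$.

**Proof.** Modify the device as follows. At the start of each period, with probability $n\eta$, the true state is redrawn uniformly without the inspector's knowledge.

From any starting condition, the stretch up to the next redraw or the end of life has expected length at most $H$. It ends in a redraw with probability at most $n\eta H\le1/2$. The expected remaining life of the modified device is therefore at most $2H$.

Apply $\pi$ to this device. The posterior distribution of its true state starts at $\bar b$. Under action $a$ it moves from $b$ to $T(b,a,s)$, with observed state $s$, with probability $P(b,a,s)$. Let $\mu$ record the expected number of periods spent at each pair $(b,a)$. It has countable support, and (i) is a telescoping sum.

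Couple the two devices so that they agree until the first redraw. A redraw occurs with probability at most $n\eta H$. Their expected remaining lives are then at most $H$ and $2H$. This proves (ii). □

We next construct the weak reading. Let $\Delta$ be the set of strictly positive probability vectors. For $b,x\in\Delta$, let $b\circ x$ be their coordinatewise product, normalized to have sum one [1]. In the coordinates $\log(x_j/x_n)$, $j<n$, this operation is addition. Hence $\Delta$ is a group. Lebesgue measure in these coordinates is

$$\omega(dx)=\frac{dx_1\cdots dx_{n-1}}{x_1\cdots x_n},$$

and it is invariant under $\circ$.

Let $\lambda_i$ be the Dirichlet distribution with $i$th parameter $m+1$ and all other parameters $m$. Its density with respect to $\omega$ is $C\xi_i\prod_j\xi_j^m$, where $C$ does not depend on $i$. Define

$$K(b,x)=C\prod_j\Bigl(\frac{x_j}{b_j}\Bigr)^m\Bigl(\sum_j\frac{x_j}{b_j}\Bigr)^{-nm-1}.$$

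**Lemma 1.** Let $w:\Delta\to[0,1]$ be measurable and let $b\in\Delta$. For all $i$ and $j$,

i) $\displaystyle b_i\int w(b\circ\xi)\,\lambda_i(d\xi)=\int x_iK(b,x)\,w(x)\,\omega(dx)$;

ii) $\displaystyle\int w\,d\lambda_j\le(1+\kappa)\int w\,d\lambda_i+\eta$.

**Proof.** (i) Substitute $x=b\circ\xi$, so that $\xi_j=(x_j/b_j)/\sum_k(x_k/b_k)$, and use the invariance of $\omega$.

(ii) Let $i\ne j$. Since $d\lambda_j/d\lambda_i=\xi_j/\xi_i$, it suffices to show that $\lambda_j\{\xi_j>(1+\kappa)\xi_i\}\le\eta$. Under $\lambda_j$, the ratio $\xi_j/\xi_i$ is a ratio of independent gamma variables of shapes $m+1$ and $m$. Chernoff's bound with $t=\kappa/(2+2\kappa)$ bounds the probability by

$$(1-t)^{-m-1}\bigl(1+(1+\kappa)t\bigr)^{-m}\le2(1+\kappa^2/8)^{-m}\le2e^{-m\kappa^2/9}\le\eta.\qquad\square$$

Taking $w=1$ in (i) and summing over $i$ gives $\int K(b,x)\,\omega(dx)=1$. The formula for $K$ is homogeneous of degree one in $b$. Consequently

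$$\int K(u,x)\,\omega(dx)=|u|\qquad\text{for every positive vector }u.\tag{1}$$

Only finitely many balance equations will be kept. Let $\rho=1/(8nm)$. Take the knots $t_k=\eta(1+\rho/2)^k$, from $k=0$ up to the first knot that is at least one.

For a vector $u$ whose coordinates are knots, let $\psi_u(b)$ be the product over $j$ of the piecewise linear hat functions of $b_j$ centered at $u_j$. These functions are nonnegative and sum to one on $B$. If $b\in B$ and $\psi_u(b)>0$, then $|b_j/u_j-1|\le\rho/2$ for all $j$, and $|u|\le2$.

Let $d$ be the least integer with $3n2^{n-d}\le\eta$. For $|u|\le2$ and $e\in\{0,\dots,d-1\}^n$ put

$$f_{u,e}(b)=\psi_u(b)\prod_j\Bigl(\frac{b_j/u_j-1}{\rho}\Bigr)^{e_j}.$$

Let $\mathcal F$ consist of the functions $(s,b)\mapsto1\{s=s'\}f_{u,e}(b)$ with $s'\in S$, and let $M$ be their number. There are $O(nm\log(1/\eta))$ knots, and $d=O(n+\log(1/\eta))$. Thus $M$ is polynomially bounded.

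**Lemma 2.** Let $w:\Delta\to[0,1]$ be measurable, and let $F(b)=\int K(b,x)w(x)\,\omega(dx)$. There are coefficients with $|\theta_{u,e}|\le3$ such that

$$\Bigl|F(b)-\sum_{u,e}\theta_{u,e}f_{u,e}(b)\Bigr|\le\eta\qquad\text{for all }b\in B.$$

**Proof.** Fix $u$ with $|u|\le2$. Let $b_j=u_j(1+\rho z_j)$, where the $z_j$ are complex numbers of modulus at most one. Then

$$\Bigl|\frac1{1+\rho z_j}\Bigr|\le\frac1{1-\rho},\qquad\operatorname{Re}\frac1{1+\rho z_j}\ge\frac1{1+\rho}.$$

It follows that

$$|K(b,x)|\le(1-\rho)^{-nm}(1+\rho)^{nm+1}K(u,x)\le\tfrac87e^{1/4}K(u,x)\le\tfrac32K(u,x).$$

By (1), $F$ is a holomorphic function of $z$ on the unit polydisc, bounded by 3. Cauchy's estimates show that its Taylor coefficients $\theta_{u,e}$ are at most 3 in absolute value.

Where all $|z_j|\le1/2$, the terms having some $e_j\ge d$ contribute at most $3n2^{n-d}\le\eta$. Multiply these local approximations by $\psi_u$ and sum over $u$. □

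A *plan* is a finite list $(b_k,a_k,\mu_k)$ with $b_k\in B$, $a_k\in A$, $\mu_k>0$ and $\sum_k\mu_k\le2H$. It is *balanced* if

$$\Bigl|\sum_k\mu_kDf(b_k,a_k)-f(s^0,\bar b)\Bigr|\le\frac\eta M\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Its nominal frequency vector is $\hat v(i,a)=\sum_{k:\,a_k=a}\mu_kb_{k,i}$.

A plan defines the following policy, which keeps a vector $x\in\Delta$ in memory.

1. At the start, draw $\xi$ from $\lambda_1$, independently of the device, and set $x=\bar b\circ\xi$.
2. In observed state $s$, choose an index $k$ with $\sigma(a_k)=s$, with probability proportional to $\mu_kK(b_k,x)$. Take action $a_k$.
3. If the next observed state is $s'$, replace $x$ by $T(b_k,a_k,s')\circ b_k^{-1}\circ x$, where the inverse is taken in the group $\Delta$.

If no index is available in step 2, take a fixed action of $A(s)$ and leave $x$ unchanged. For a plan of polynomial size, each period requires polynomially many arithmetic operations on real numbers.

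The next result is the main step. It shows that this policy nearly realizes the nominal frequencies.

**Proposition 3.** Let $\pi$ be the policy of a balanced plan. For every function $r(i,a)$ with values in $[0,1]$,

$$\frac{r\cdot\hat v}{1+\varepsilon}-\tau\ \le\ r\cdot v^\pi\ \le\ (1+\varepsilon)\,r\cdot\hat v+\tau.\tag{3}$$

**Proof.** Let $q$ be either $1+\kappa$ or $(1+\kappa)^{-1}$. Let $N_t$ be the number of changes of true state up to period $t$. Run the policy on the original device from true state $i$, observed state $s$ and memory $x$, and define

$$W_i(s,x)=E\sum_tq^{N_t}r(X_t,a_t).$$

Since $N_t\le n-1$, we have $0\le W_i\le2H$. Using Lemma 1(i), put

$$F(s,b)=\sum_ib_i\int W_i(s,b\circ\xi)\,\lambda_i(d\xi)=\int K(b,x)\sum_ix_iW_i(s,x)\,\omega(dx).$$

By Lemma 2, $F$ is within $2H\eta$ of a combination of the functions in $\mathcal F$ with coefficients at most $6H$ in absolute value. Therefore (2) gives

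$$\Bigl|\sum_k\mu_kDF(b_k,a_k)-F(s^0,\bar b)\Bigr|\le6H\eta+(4H+1)2H\eta\le16H^2\eta.\tag{4}$$

We now evaluate the sum in (4) in another way. Abbreviate $P_{ks}=P(b_k,a_k,s)$ and $T_{ks}=T(b_k,a_k,s)$, and let

$$R_{ik}(\xi)=r(i,a_k)+\sum_{s,j}q^{1\{j\ne i\}}Q_{ij}(a_k,s)\,W_j(s,T_{ks}\circ\xi).$$

Conditioning on the first period gives

$$W_i(s,x)\sum_{k:\,\sigma(a_k)=s}\mu_kK(b_k,x)=\sum_{k:\,\sigma(a_k)=s}\mu_kK(b_k,x)\,R_{ik}(b_k^{-1}\circ x).$$

Both sides vanish if no index is available in $s$. Multiply by $x_i$, integrate with respect to $\omega$, and sum over $i$ and $s$. Lemma 1(i) yields the exact identity

$$\sum_k\mu_kF(\sigma(a_k),b_k)=\sum_k\mu_k\sum_ib_{k,i}\int R_{ik}\,d\lambda_i.\tag{5}$$

*Case 1: $q=1+\kappa$.* Put $w_{ksj}=\int W_j(s,T_{ks}\circ\xi)\,\lambda_j(d\xi)$, which lies in $[0,2H]$. By Lemma 1(ii),

$$q^{1\{j\ne i\}}\int W_j(s,T_{ks}\circ\xi)\,\lambda_i(d\xi)\ge w_{ksj}-2H\eta.\tag{6}$$

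The definitions of $T$ and $F$ give

$$\Bigl|\sum_j\bigl(b_kQ(a_k,s)\bigr)_jw_{ksj}-P_{ks}F(s,T_{ks})\Bigr|\le2Hn\eta\,P_{ks}.\tag{7}$$

Insert (6) and (7) in (5). Since $\sum_sP_{ks}\le1$ and $\sum_k\mu_k\le2H$,

$$\sum_k\mu_kDF(b_k,a_k)\ge r\cdot\hat v-4(n+1)H^2\eta.\tag{8}$$

In $F(s^0,\bar b)$, replace the weights $\bar b_i$ by $b_i^0$, and use Lemma 1(ii) to replace each $\lambda_i$ by $\lambda_1$. This gives

$$\begin{aligned}F(s^0,\bar b)&\le q\sum_ib_i^0\int W_i(s^0,\bar b\circ\xi)\,\lambda_1(d\xi)+2(n+1)H\eta\\&\le q^n\,r\cdot v^\pi+2(n+1)H\eta.\end{aligned}\tag{9}$$

The errors in (4), (8) and (9) total at most $(6n+22)H^2\eta\le\tau/2$. Hence

$$r\cdot\hat v\le(1+\kappa)^n\,r\cdot v^\pi+\tau/2.$$

*Case 2: $q=(1+\kappa)^{-1}$.* Apply Lemma 1(ii) with the two indices interchanged, and note that now $q^{N_t}\ge q^{n-1}$. Then (6), (8) and (9) hold with the inequalities and the signs of the error terms reversed. Hence

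$$r\cdot\hat v\ge(1+\kappa)^{-n}\,r\cdot v^\pi-\tau/2.$$

The two conclusions imply (3). □

## 4. Determination of Near-Optimal Inspection Policies

We now show how to find a balanced plan which meets prescribed requirements.

**Theorem 1.** Fix $n$. Let a model satisfying I and W be given, together with $\varepsilon,\tau\in(0,1)$ and finitely many inequalities

$$g_l\cdot v\ge h_l,\qquad\text{where all }|g_l(i,a)|\le1.\tag{10}$$

In polynomial time one can do one of the following:

i) report correctly that no policy has a frequency vector satisfying (10);

ii) produce a rational plan whose nominal frequencies satisfy $g_l\cdot\hat v\ge h_l-\tau$ for all $l$, and whose policy satisfies (3) for every $r$ with values in $[0,1]$.

**Proof.** Consider the following requirements on a measure $\mu$ on $B\times A$ of mass at most $2H$:

$$\int g_l\,d\mu\ge h_l-3n\eta H^2\quad\text{for all }l,\qquad\pm\int Df\,d\mu\ge\pm f(s^0,\bar b)\quad\text{for all }f\in\mathcal F.\tag{11}$$

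By Proposition 2, they can be met if some policy satisfies (10).

Adjoin to $B\times A$ a point $*$ at which all the integrands vanish, and call the resulting space $\Omega$. Write $\mu$ as the restriction of $2H\nu$, where $\nu$ is a probability measure on $\Omega$. A requirement $\int\phi\,d\mu\ge h$ becomes $\int(2H\phi-h)\,d\nu\ge0$. Thus (11) takes the form

$$\int G_l\,d\nu\ge0,\qquad l=1,\dots,L,\tag{12}$$

with $L$ polynomially bounded.

Apply Lemma 3, proved below, with $\zeta=\eta/M$. If (12) is found to be infeasible, report (i). Otherwise we obtain a balanced plan with

$$g_l\cdot\hat v\ge h_l-3n\eta H^2-\eta\ge h_l-\tau.$$

Proposition 3 completes the proof. □

The lemma uses two published algorithms.

- Solvability over the reals of a system of rational polynomial inequalities in a fixed number of variables is decidable in time polynomial in their number, degrees and coefficient lengths [17].
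- Given a bounding ball and cuts of polynomial binary length, the central-cut ellipsoid method encloses the points retained by all its cuts in an ellipsoid of any prescribed volume. Its running time is polynomial in the dimension and in the binary lengths of the radius and that volume [10, Section 3.2].

**Lemma 3.** Given a rational $\zeta\in(0,1)$, one can in polynomial time either certify that (12) is infeasible, or find a finitely supported rational probability measure $\nu$ with $\int G_l\,d\nu\ge-\zeta$ for all $l$.

**Proof.** Let $\Theta$ be the simplex of probability vectors of length $L$. We first show how to maximize $\theta\cdot G$ over $\Omega$ to within $\zeta/2$, for rational $\theta\in\Theta$.

Fix an action $a$. The equations $b_j=t_k$ and $T(b,a,s)_j=t_k$ are linear in $b$ after denominators are cleared. As the dimension is fixed, they divide $B$ into polynomially many closed polyhedral cells, which can be listed in polynomial time.

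On each cell, $\theta\cdot G(b,a)$ is a rational function with the positive denominator $\prod_sP(b,a,s)^{nd}$. Its degree is polynomially bounded and the number of variables is fixed, so it can be written out in polynomial time. We can therefore decide whether $\theta\cdot G$ reaches a given level within a given box.

Bisection on the level finds an attained level within $\zeta/4$ of the maximum. Bisection on the coordinates then locates a point reaching that level, to any polynomial number of binary places.

Each $G_l$ is continuous in $b$. Its supremum and Lipschitz constant have computable bounds of polynomial binary length. Indeed, the knots are at least $\eta\rho/2$ apart, and each $P(b,a,s)$ is at least $\eta$ times the least positive entry of $Q$. Rounding to a fixed, sufficiently fine rational grid in $B$ therefore loses at most another $\zeta/4$. Comparing the actions and the point $*$ gives the required maximizer.

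Now run the ellipsoid method in the affine hull of $\Theta$. A center outside $\Theta$ is cut off by a facet. At a center $\theta\in\Theta$, compute an approximate maximizer $y\in\Omega$.

- If $\theta\cdot G(y)<-\zeta/2$, then $\theta\cdot G<0$ throughout $\Omega$, so (12) is infeasible.
- Otherwise record $y$, and make the central cut which retains every $\theta'$ with $\theta'\cdot G(y)<-\zeta/2$. If this linear function is constant on $\Theta$, the point mass at $y$ is already a solution.

Let $\Gamma\ge1$ bound all $|G_l|$, and put $h=\zeta/(8\Gamma)$. Stop when the ellipsoid has smaller volume than $h\Theta$. This takes polynomially many steps.

No $\theta^*\in\Theta$ can then satisfy $\theta^*\cdot G(y)\le-\zeta$ at every recorded $y$. If one did, all of $(1-h)\theta^*+h\Theta$ would have been retained. By the minimax theorem, some probability measure on the recorded points has $\int G_l\,d\nu\ge-\zeta$ for all $l$. It is found by linear programming. □

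We apply Theorem 1 first to the expected life.

**Theorem 2.** Fix $n$ and assume I and W. Let $c_1,\dots,c_k$ be cost functions with values in $[0,1]$, where $k=0$ is allowed. Suppose some policy meets the budgets $c_l\cdot v^\pi\le C_l$, and let $V^*$ be the supremum of the expected life over such policies. Given $\varepsilon,\tau\in(0,1)$, one can compute in polynomial time a policy $\pi$ with

$$\mathbf 1\cdot v^\pi\ge(1-\varepsilon)V^*,\qquad c_l\cdot v^\pi\le(1+\varepsilon)C_l+\tau\quad\text{for all }l.$$

**Proof.** Apply Theorem 1, with tolerances $\varepsilon'=\varepsilon/2$ and $\tau'=\varepsilon\tau/6$, to the budgets and the inequality $\mathbf 1\cdot v\ge h$. At $h=0$ it must return a plan.

Bisect $[0,H]$, keeping a plan at the left endpoint and an upper bound for $V^*$ at the right endpoint. This gives a plan for some $h\ge V^*-\tau'$. By (3), and since $V^*\ge1$, its policy has expected life at least

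$$(1-\varepsilon')V^*-3\tau'\ge(1-\varepsilon)V^*.$$

Its $l$th cost is at most $(1+\varepsilon')(C_l+\tau')+\tau'\le(1+\varepsilon)C_l+\tau$. □

In the replacement problem the true state may change infinitely often. This causes no difficulty, because (3) controls the cost and the length of one life simultaneously.

**Theorem 3.** Fix $n$ and assume I. Consider the replacement problem either with average cost, assuming also W, or with a rational discount factor $\delta<1$. Let $\alpha^*$ be the minimal cost. Given $\varepsilon,\tau\in(0,1)$, one can compute in polynomial time a policy with cost at most $(1+\varepsilon)\alpha^*+\tau$.

**Proof.** In the discounted case replace $Q$ by $\delta Q$, so that W holds. Apply Theorem 1, with tolerances $\varepsilon'=\varepsilon/3$ and $\tau'=\tau/11$, to the inequality $(\alpha\mathbf 1-c)\cdot v\ge0$.

At $\alpha=1$ it must return a plan. By Proposition 1, a report of infeasibility implies $\alpha^*\ge\alpha$. Bisection on $[0,1]$ thus gives a plan for some $\alpha\le\alpha^*+\tau'$.

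We have $c\cdot\hat v\le\alpha\,\mathbf 1\cdot\hat v+\tau'$. Using both sides of (3),

$$c\cdot v^\pi\le(1+\varepsilon')^2\alpha\,\mathbf 1\cdot v^\pi+7\tau'.$$

Since $\mathbf 1\cdot v^\pi\ge1$, repeating $\pi$ costs at most $(1+\varepsilon')^2\alpha^*+11\tau'\le(1+\varepsilon)\alpha^*+\tau$. □

The restriction to fixed $n$ cannot be removed from Theorem 1 unless P = PSPACE. Papadimitriou and Tsitsiklis [16] showed that it is PSPACE-hard to decide whether zero expected cost is attainable in a partially observed problem with nonnegative costs and a polynomially bounded horizon. Recording the date in the true state makes such a problem satisfy I and W. A positive optimal cost has a positive lower bound of polynomial binary length, so the inequality $-c\cdot v\ge0$ with a small enough $\tau$ would decide the question.

## 5. Devices Which Need Not Wear

In Theorem 3 the rate of wear affects the running time only through the length of the data. One might therefore expect that it could be allowed to vanish. This is not so.

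**Theorem 4.** There is an integer $n$ with the following property. Consider replacement problems with $n$ true states, two observed states, rational data and costs in $\{0,1\}$, which satisfy I and satisfy W except at two pairs $(i,a)$. For each $\varepsilon\in(0,1/2)$, no algorithm distinguishes those with minimal average cost at most $\varepsilon$ from those with minimal average cost at least $1-\varepsilon$.

Comparing very small probabilities through repeated trials is an idea used by Condon and Lipton [5], following Freivalds. Letting a weighted path select an error in a proposed computation is also standard; see [2]. Here both must be done with triangular matrices.

Fix a two-counter machine for which it is undecidable, given an integer $N\ge0$, whether it halts from counter values $(N,0)$ [15]. Represent it by a finite graph with distinct start and halt vertices. An edge $e$ adds $d_k(e)\in\{-1,0,1\}$ to counter $k$. Some edges leave the counters unchanged and test one of them for zero. The machine halts exactly when some path from start to halt keeps both counters nonnegative and passes all its tests.

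Take an alphabet with a letter $\#$ and two letters $e,\bar e$ for each edge. Let $\ell(w)$ be the number of unbarred edge letters in a word $w$.

Assign to each letter a nonnegative rational upper bidiagonal matrix of a common order. The top right entry of the product along $w$ will be called a *chain function* of $w$. Equivalently, a chain function has the form

$$\sum_{w=w_0x_1w_1\cdots x_qw_q}\chi_0(w_0)\,\beta_1(x_1)\,\chi_1(w_1)\cdots\beta_q(x_q)\,\chi_q(w_q),$$

where the $x_i$ are letters and each $\chi_i$ is a product of letter weights. Zero weights can exclude letters or force some $w_i$ to be empty. The function $\ell$ is a chain function with $q=1$.

**Lemma 4.** Given $N$ and an integer $J\ge2$, one can construct a sum $\varphi$ of chain functions, whose number and orders depend only on the machine, such that

i) if the machine halts from $(N,0)$, then $\varphi(w)\le7\ell(w)$ for some $w$ with $\ell(w)\ge1$;

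ii) otherwise $\varphi(w)\ge J\ell(w)$ for every $w$.

**Proof.** Call $w$ well formed if

$$w=\#^u\,\bar e_1^{\,u_1}e_1\cdots\bar e_\ell^{\,u_\ell}e_\ell,$$

where all exponents are positive and $e_1,\dots,e_\ell$ is a path from start to halt. This property is determined by the first letter, the last letter and the adjacent pairs of letters.

Let $z_k(i)$ be the value of counter $k$ after $i$ edges of this path, allowing negative values. Put

$$C_k(i)=u\,z_k(0)+\sum_{j\le i}u_j\,d_k(e_j).$$

Define $\varphi=\varphi_1+\varphi_2+\varphi_3+\varphi_4$. Here $\varphi_1$ is $J^{|w|}$ times the number of violations of the local rules, where $|w|$ is the length of $w$. It is a sum of chain functions which select an offending letter or adjacent pair. The other terms are nonnegative on all words, and on well-formed words they equal

$$\varphi_2=\sum_i\bigl(J^{u_i-u}+J^{u-u_i}\bigr),\qquad\varphi_3=\sum_{i,k}J^{-C_k(i)}+\sum_{e_i\text{ tests }k}J^{C_k(i)},\qquad\varphi_4=\ell J^{2\ell-u}.$$

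They are realized as follows, with unspecified weights equal to one.

- For $\varphi_2$, take $q=2$. Require $x_1$ to be $\#$ or an unbarred edge letter, $w_1$ to consist of barred letters, and $x_2$ to be an unbarred edge letter. Give each letter of $w_1$ weight $J^{\pm1}$, and each $\#$ in $w_0x_1$ weight $J^{\mp1}$.
- For $\varphi_3$, take $q=1$ and let $x_1$ select $e_i$. In $w_0$, give $\#$ weight $J^{\pm z_k(0)}$ and $\bar e$ weight $J^{\pm d_k(e)}$.
- For $\varphi_4$, take $q=1$ and let $x_1$ select an unbarred edge letter. Throughout the word, give such letters weight $J^2$ and give $\#$ weight $J^{-1}$.

If the machine halts, use its halting path with $u=u_i=2\ell$. Then $\varphi_1=0$, $\varphi_2=2\ell$, $\varphi_3\le4\ell$ and $\varphi_4=\ell$. This proves (i).

For (ii), suppose $\varphi(w)<J\ell(w)$, so that $\ell\ge1$. We use the inequality $J^y\ge Jy$, valid for every integer $y$. The term $\varphi_1$ shows that $w$ is well formed. The term $\varphi_4$ gives $u\ge2\ell$. The term $\varphi_2$ gives $\sum_i|u_i-u|<\ell$, and hence

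$$|C_k(i)-u\,z_k(i)|<\ell.$$

Finally, $\varphi_3$ gives $C_k(i)>-\ell$ always, and $C_k(i)<\ell$ at a test of counter $k$. Thus $z_k(i)>-1$ always, and $z_k(i)<1$ at such a test. These values are integers, so the machine halts. □

**Proof of Theorem 4.** Choose an integer $R\ge7/\varepsilon$ and apply Lemma 4 with $J=R^2$.

The true states are the indices of the chains in $\varphi$, the indices of the chain for $\ell$, and two further states called *good* and *bad*, which are numbered last. Their number does not depend on $N$ or $R$. A new device starts in observed state 0, at the first index of a uniformly chosen chain. The cost is zero in the good state and one elsewhere.

In observed state 0 there is one action for each letter. It acts by the chain matrices, all divided by one constant which makes every row sum at most $1/2$. It leaves the observed state at 0.

There is also an action *finish*. From the last index of the chain for $\ell$, it leads to the good state with probability one. From the last index of each chain in $\varphi$, it leads to the bad state with probability $1/R$. In both cases the observed state becomes 1.

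In observed state 1 one may *wait*, which preserves the good and bad states, or *replace*, which ends the life. All probability not assigned above also ends the life. Condition I holds, and W fails only for waiting in the good and bad states.

Suppose observed state 1 has been reached after the word $w$. The conditional probability of the bad state is then

$$\frac{\varphi(w)}{\varphi(w)+R\,\ell(w)}.$$

If the machine does not halt, this is at least $R/(R+1)$. In observed state 0 the cost is one. Hence every policy has expected cost at least $1-\varepsilon$ in every period.

If the machine halts, use the word from Lemma 4(i), followed by *finish*, in each life until observed state 1 is reached. This takes a finite expected time. Then wait forever. The average cost is at most $7/(7+R)\le\varepsilon$.

An algorithm distinguishing the two cases would therefore decide whether the machine halts. □

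## 6. Conclusions

For a fixed number of irreversible, wearing states, the hazardous inspection problem can be solved to any relative accuracy in polynomial time. Neither very small hazards nor very weak tests prevent this. Applying Theorem 2 with and without a particular test gives nearly optimal policies for both cases, and (3) gives their expected lives to a comparable relative accuracy. This answers, up to that accuracy, the question of how much is gained by using a harmful test.

The relative error in Proposition 3 is incurred once at the start and once at each change of true state. Every error which accumulates from period to period can be made exponentially small at polynomial cost. This is why irreversibility matters.

The policies obtained are randomized and use real arithmetic. The degree of the polynomial grows with $n$, and we do not claim that the ellipsoid procedure is practical. It remains open whether a simpler computation gives the same guarantee, and how small the number of states in Theorem 4 can be.
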